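# Evaluating Neighbours Faster Than They Learn: The Minimax Regret of Hierarchical Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In variable elimination, an agent needs only the *value* of its neighbours' best responses. We ask whether, in a multi-agent multi-armed bandit, this lets an agent settle on its action before those responses have been learned. It does, and we determine the resulting minimax regret on hierarchical coordination graphs, for all large horizons and up to a universal constant factor per level. On a star with $M$ leaves of $k_1$ actions each and a hub of $k_2$ actions, the regret per leaf is

$$\Theta\Big(\sqrt{k_1T}\,\big(1+\sqrt{k_2}/(\log M)^{1/4}\big)\Big).$$

The saving compounds with depth. With $d$ levels and $k$ actions per agent, existing guarantees are of order $k^{d/2}\sqrt T$, whereas sufficiently wide hierarchies admit regret $C^dk^{(d+1)/4}\sqrt T$. Our algorithm, *signed variable elimination (SVE)*, has agents simulate a Grover-type search using signed weights, whose variance is averaged out over their siblings.

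## 1. Introduction

A *multi-agent multi-armed bandit (MAMAB)* is a repeated cooperative game whose reward is a sum of observed local rewards, each depending on a small group of agents (Bargiacchi et al., 2018). When the means are known, *variable elimination* solves it by replacing one agent at a time with the value of its best response. When they are unknown, the usual approach is to learn the local reward tables and maximize over the estimates. The regret bound then pays for every entry of every table.

Consider, for example, a plant whose operator chooses one of $k_2$ modes, after which each of $M$ machines chooses one of $k_1$ settings. Learning every table costs regret of order $\sqrt{k_1k_2T}$ per machine. Yet the operator has no use for the best settings in the modes it will discard. It needs one number per mode: how well the machines *would* do, on average, if they knew their best settings. Must an agent wait for its neighbours to learn their best responses before it can choose its own action?

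In this paper we show that it need not, and we determine how much can be saved. We study hierarchies, in which the structure of the example is repeated over $d$ levels (Section 3). We propose *signed variable elimination* (Section 4), which estimates the average optimal value of many subproblems without solving any of them to comparable accuracy.

We bound its regret in Section 5 and prove a matching lower bound in Section 6. Both bounds hold for every branching factor and all action set sizes. With $k$ actions per agent, the minimax regret of a deep hierarchy grows by a factor of order

$$\max\big\{k^{1/4},\ \sqrt{k/\log M}\big\}$$

per level, where earlier guarantees grow by $\sqrt k$. For suitable fixed $k$ and $M$, the improvement is polynomial in the size of the problem.

## 2. Related Work

MAMABs have been approached by optimism (Bargiacchi et al., 2018) and by Thompson sampling (Verstraeten et al., 2020; Jin et al., 2024). The upper and lower bounds of Jin et al. match up to logarithms when the number of groups is bounded. Jamshidi et al. (2026) give graph-dependent bounds for the related model of network interference.

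A MAMAB is also a combinatorial semi-bandit (Audibert et al., 2014; Kveton et al., 2015; Combes et al., 2015; Degenne & Perchet, 2016). If each group has $K$ local joint actions, this literature gives regret of order $\sqrt{KT}$ per group at best. The Gaussian width bound of Wagenmaker et al. (2021) does no better on hierarchies. Under any design, the upper agents have a choice of actions for which every leaf has two actions of frequency at most $2/K$, so the width is of order at least $\sqrt K$. To our knowledge, no bound below $\sqrt{KT}$ was known even for stars.

Our tools have several sources.

- Polynomial approximation and moment matching give logarithmic savings in estimating $\ell_1$ norms (Lepski et al., 1999; Cai & Low, 2011) and support sizes (Wu & Yang, 2019). Evaluating two-armed leaves, with no concern for regret, is essentially the problem of Cai and Low. Kong et al. (2020) estimate an optimal value faster than an optimal policy in contextual bandits.
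- The square root in our search is that of the approximate degree of OR (Nisan & Szegedy, 1994). Huang and Viola (2022) study its trade-off with the size of the coefficients.
- We take the interleaving of amplification and error reduction from the quantum search of Høyer et al. (2003), and sampling with signed weights from quasiprobability simulation (Pashayan et al., 2015). Our algorithm is classical.
- The product arguments in Section 6 are in the spirit of Maurer et al. (2007).

## 3. Background

**Definition 1.** *Fix $d\ge1$ and $M,k_1,\dots,k_d\ge2$. A hierarchy is the following MAMAB.*

- *The agents form a complete $M$-ary tree with $d$ levels. Leaves have height 1, and an agent of height $h$ has $k_h$ actions.*
- *Each root-to-leaf path is a group. Each of its $K=k_1\cdots k_d$ local joint actions has an unknown reward distribution on $[0,1]$.*
- *In every round the learner selects a joint action $\mathbf a_t$ and observes all local rewards. Given the actions, these are independent across groups and rounds. The global reward is their average, with mean $\mu(\mathbf a_t)$.*

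The case $d=2$ is the star. The regret is $\sum_{t\le T}(\max_{\mathbf a}\mu(\mathbf a)-\mu(\mathbf a_t))$. The *minimax regret* $R_T^*$ is the smallest worst-case expected regret of any policy.

A *team* of height $h$ is an agent of height $h$, its *leader*, together with its descendants. A *crowd* of height $h$ consists of $M$ sibling teams of that height. A crowd of height 0 is a single stream of rewards.

While the actions above it are held fixed, a team or crowd is a bandit problem of its own, with reward averaged over its leaves. Its *value* is its optimal mean reward. Variable elimination says that a crowd's value is the average of its teams' values, and that a team's value is

$$V=\max_aV_a,$$

where $V_a$ is the value of the crowd below when the leader plays $a$.

Put $L=\max\{1,\log M\}$. Starting from $S_0=P_0=1$ and $Q_0=0$, define

$$S_1=\frac{k_1}L,\qquad S_h=S_{h-1}\max\Big\{\sqrt{k_h},\frac{k_h}L\Big\}\quad(h\ge2),$$

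$$Q_h=Q_{h-1}+k_hP_{h-1},\qquad P_h=\sqrt{Q_hS_h}\quad(h\ge1).\tag{1}$$

As we will see, evaluating a crowd to accuracy $\varepsilon$ takes about $S_h/\varepsilon^2$ rounds and costs regret about $P_h/\varepsilon$. A team's minimax regret is about $\sqrt{Q_hT}$. For all $h\ge0$,

$$S_h\le P_h\le4LS_h,\qquad k_{h+1}S_h\le LS_{h+1}.\tag{2}$$

To see the first part, let $u_h=Q_h/S_h$. Then $u_1=L$ and $\sqrt{u_h}\le u_{h+1}\le u_h/\sqrt2+L\sqrt{u_h}$, so $1\le u_h\le16L^2$.

We write $c,C$ for positive universal constants that may change from line to line. We use the following classical facts (see Timan, 1963), where $\|\cdot\|$ is the supremum norm on $[-1,1]$.

- **(Markov, Bernstein)** A polynomial $q$ of degree at most $D$ satisfies $|q'(x)|\le\min\{D^2,D/\sqrt{1-x^2}\}\,\|q\|$ on $[-1,1]$. Its coefficient of $x^j$ has absolute value at most $D^j\|q\|/j!$.
- **(Jackson)** A $\lambda$-Lipschitz function on $[-1,1]$ is within $C\lambda/D$ of a polynomial of degree at most $D$.
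- **(Duality)** Suppose a continuous function on a compact subset of $\mathbb R^k$ is at uniform distance $\eta$ from the polynomials of total degree at most $D$. Then there are two probability measures on that set which agree on those polynomials and give the function expectations $2\eta$ apart.

## 4. Signed Variable Elimination

SVE alternates between two tasks: playing well in a team, and evaluating a crowd.

**Definition 2.** *An $(S,P)$-evaluator takes $\varepsilon\in(0,1]$ and estimates the value of any crowd of a given height with mean squared error at most $\varepsilon^2$. It uses at most $S/\varepsilon^2$ rounds and has expected regret at most $P/\varepsilon$.*

In Sections 4 and 5, bounds on rounds and regret are asymptotic. "At most $X/\varepsilon^j$" means that $\varepsilon^j$ times the worst-case cost is bounded on $(0,1]$ and has upper limit at most $X$ as $\varepsilon\to0$. All our sums over scales converge geometrically, so they respect this convention by dominated convergence. Bounds on errors and weights hold for every $\varepsilon$.

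Both tasks use a subroutine Search$(\varepsilon,G)$, run by a leader. With *gain* $G=1$, it returns a good action and an estimate of the team's value. With larger $G$ it is about $G$ times faster, and its estimate has small bias but large variance. Section 5 chooses the parameters.

> **Algorithm 1** Play$(T)$, for a team
>
> 1. The leader runs Search$(\varepsilon,1)$ and obtains an action $\hat a$.
> 2. It plays $\hat a$ from then on, while each team below it runs Play$(T)$.

> **Algorithm 2** Evaluate$(\varepsilon)$, for a crowd
>
> 1. In parallel, each team $j$ runs Search$(\min\{1,L^2\varepsilon\},1)$ and obtains a rough estimate $\bar Y_j$.
> 2. Each team independently becomes a *scout* with probability $L^{-3}$. A scout runs Search$(\varepsilon,G)$ and obtains $Y_j$.
> 3. Teams that have finished run Play until a common deadline.
> 4. Return $M^{-1}\big(\sum_j\bar Y_j+L^3\sum_{\text{scouts }j}(Y_j-\bar Y_j)\big)$.

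In the rest of this section we construct Search. Fix a team whose leader has $k$ actions, and an $(S,P)$-evaluator for the crowd below it, with $S\le P$. If the leader is a leaf, the evaluator is a sample mean and we take $S=P=1$.

### 4.1. Comparing One Action with a Threshold

**Definition 3.** *A signed procedure returns an output $X$ from a finite set and a bounded real weight $W$, such that on every instance $x\mapsto\mathbb E[W\mathbf 1\{X=x\}]$ is a probability distribution. This is its simulated law. Its log-weight is $\log\sup|W|$. It is ordinary if $W=1$.*

Suppose we call signed procedures adaptively, on fresh samples, and multiply their weights. By successive conditioning, the result simulates the algorithm in which every call follows its simulated law. Simulated laws can therefore be analysed with ordinary probability, and log-weights add.

Error guarantees in Lemmas 1–3 refer to simulated laws. Rounds and regret always refer to what is actually played.

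**Lemma 1.** *Given $a,\theta,\varepsilon$, there is an ordinary comparison that says "yes" with probability at least $2/3$ if $V_a\ge\theta+\varepsilon$, and "no" with probability at least $2/3$ if $V_a\le\theta-\varepsilon$. It uses at most $CS/\varepsilon^2$ rounds, and the crowd's expected regret is at most $CP/\varepsilon$.*

*For a leaf and any gain $w>1$, there is a signed comparison with the same guarantees, at most $C/(w\varepsilon^2)$ rounds, and log-weight at most $Cw$.*

*Proof.* For the first claim, evaluate to accuracy $\varepsilon/2$ and apply Chebyshev's inequality.

For the second we may assume $\theta\in[0,1]$. Convert each reward $y$ into a random sign with mean $y-\theta$. A *vote* is the majority of $n$ such signs, where $n$ is the least odd integer exceeding $(w\varepsilon)^{-2}$. Its mean $x$ has the sign of $V_a-\theta$, and $|x|\ge c\min\{1,\sqrt n\,|V_a-\theta|\}$. In the two cases of interest, $|x|\ge c/w$.

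Take the piecewise linear function that equals $1/6$ below $-c/w$ and $5/6$ above $c/w$. By Jackson's theorem it is within $1/6$ of a polynomial $q(x)=\sum_jq_jx^j$ of degree $D\le Cw$. Thus $0\le q\le1$ on $[-1,1]$, and $\sum_j|q_j|\le e^D$.

Collect independent votes $B_1,\dots,B_D$. Then $U=\sum_jq_jB_1\cdots B_j$ has mean $q(x)$. Toss a fair coin and return either "yes" with weight $2U$ or "no" with weight $2(1-U)$. The simulated probability of "yes" is $q(x)$. A crowd of height 0 has no regret. □

We next arrange for poor actions to be dropped early. Define the *price* of a round in which the leader plays $a$ as $(\theta-V_a)_+$ plus the crowd's regret in that round. The team's regret in the round is at most the price plus $(V-\theta)_+$.

**Lemma 2.** *Let $\delta\in(0,1/2]$ and $\lambda=\log(2/\delta)$. Let $w\ge1$, with $w=1$ unless the leader is a leaf. There is a check of action $a$ such that*

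- *if $V_a\ge\theta+\varepsilon$, it rejects with probability at most $\delta$;*
- *if $\Delta:=\theta-V_a\ge\varepsilon$, it accepts with probability at most $\delta\varepsilon/\Delta$.*

*It uses at most $C\lambda S/(w\varepsilon^2)$ rounds, has expected total price at most $C\lambda P/\varepsilon$, and has log-weight at most $C\lambda w$. It is ordinary if $w=1$.*

*Proof.* If $\theta>1$, reject. Otherwise run through the stages $i\ge0$ with $2^i\varepsilon\le1$, in decreasing order. Stage $i$ uses comparisons with threshold $\theta+\varepsilon-2^i\varepsilon$, tolerance $2^i\varepsilon$ and gain $\max\{1,w2^{-i}\}$. It takes a majority of $C(i+\lambda)$ of them, which errs with probability at most $\delta2^{-i-2}$. Reject at the first "no", and accept if there is none.

The first guarantee is a union bound. For the second, let $i$ be the largest index with $(2^{i+1}-1)\varepsilon\le\Delta$. Then $\Delta<2^{i+2}\varepsilon$, and stage $i$ is passed with probability at most $\delta2^{-i-2}\le\delta\varepsilon/\Delta$.

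Summing Lemma 1 over the stages bounds the rounds, the log-weight and the crowd's regret. It remains to bound $\Delta_+$ times the expected number of rounds by $C\lambda S/\varepsilon$. If $\Delta\le4w\varepsilon$, this follows from the bound on rounds.

If $\Delta>4w\varepsilon$, then $2^i>w$, so all stages $j\ge i$ are ordinary. They contribute at most

$$\sum_{j\ge i}2^{j+2}\varepsilon\cdot\frac{C(j+\lambda)S}{4^j\varepsilon^2}\le\frac{C\lambda S}{\varepsilon}.$$

The other stages are actually reached with probability at most $\varepsilon/\Delta$, so they too contribute at most $C\lambda S/\varepsilon$. □

### 4.2. Testing All Actions

Call a gain $G$ *admissible* if it is a power of two and, unless the leader is a leaf, $G\le\sqrt k$.

**Lemma 3.** *For admissible $G$ and an integer $r\ge1$, there is a test that returns an action $a$ or the symbol $\bot$, such that*

- *if $V\ge\theta+\varepsilon$, it returns $\bot$ with probability at most $2^{-r}$;*
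- *$\mathbb E\big[(\theta-V_a)\,\mathbf 1\{a\ne\bot,\ V_a\le\theta-\varepsilon\}\big]\le2^{-r}\varepsilon$.*

*It uses at most $Cr^2kS/(G\varepsilon^2)$ rounds, has expected total price at most $Cr^2kP/\varepsilon$, and has log-weight at most $Cr^2G$. It is ordinary if $G=1$.*

*Proof.* Let $g$ be the largest power of two not exceeding $\min\{G,\sqrt k\}$. Put $w=G/g$ and $J=\lceil\log_2(4k/g)\rceil$. A *level-$j$ check* is the check of Lemma 2 with gain $w$ and error $\delta_j=2^{-2r-j-2}$. It replaces a rejected action by $\bot$.

The procedure Draw$_0$ picks a uniformly random action and applies a level-0 check. For $j<J$, Draw$_{j+1}$ runs Draw$_j$ twice, merges the outputs $o_1,o_2$, and applies a level-$(j+1)$ check if the result is an action. Let $p_j$ be the probability that Draw$_j$ returns an action. We use two kinds of merge.

- An *ordinary merge* returns $o_1$ if $o_1\neq\bot$, and $o_2$ otherwise. It multiplies the probability of each action by $2-p_j\ge2(1-p_j)$.
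- A *signed merge* returns $\bot$ with weight 1 unless $o_1\ne\bot=o_2$. In that case it returns $o_1$ with weight $7$ with probability $4/7$, and $\bot$ with weight $-7$ otherwise. It multiplies the probability of each action by $4(1-p_j)$. Since $4p_j(1-p_j)\le1$, the simulated law is again a probability distribution.

The last $\log_2g$ of the $J$ merging levels are signed, and the others are ordinary. The test runs each of Draw$_0,\dots,$ Draw$_J$ independently $r$ times. It returns any action obtained, or $\bot$ if there is none.

Suppose $V\ge\theta+\varepsilon$. The probability that Draw$_J$ returns a fixed optimal action is at least

$$\frac{2^Jg}k\prod_{j<J}(1-p_j)\prod_{j\le J}(1-\delta_j)\ \ge\ 2\prod_{j<J}(1-p_j).$$

It is also at most 1. Hence $\prod_{j<J}(1-p_j)\le1/2$, which gives the first guarantee. Every action returned by Draw$_j$ has just passed a level-$j$ check, so the expectation in the second guarantee is at most $r\varepsilon\sum_j\delta_j\le2^{-r}\varepsilon$.

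There are at most $r2^{J+1-j}$ level-$j$ checks. The sum of the parameters $\lambda$ over all checks is therefore at most $Cr^2k/g$, and Lemma 2 bounds the rounds and the price.

There are at most $2rg$ signed merges, and none if $g=1$. The checks carry weights only if $w>1$. In that case $g>\sqrt k/2$, so their total log-weight is at most $Cr^2kw/g\le Cr^2G$. □

### 4.3. Estimating the Maximum

**Lemma 4.** *For admissible $G$, there is a procedure Search$(\varepsilon,G)$ that uses at most $CkS/(G\varepsilon^2)$ rounds and has expected regret at most $CGkP/\varepsilon$. It returns a number $Y$ which, under its actual distribution, satisfies*

$$|\mathbb EY-V|\le C\varepsilon,\qquad\mathbb E(Y-V)^2\le e^{CG}\varepsilon^2.$$

*If $G=1$, it also returns an action $\hat a$ with $\mathbb E[V-V_{\hat a}]\le C\varepsilon$.*

*Proof.* Let $\varepsilon_i=(4/3)^i\varepsilon$, and let $I\ge0$ be the least index with $4\varepsilon_I\ge1$. We run through the scales $i=I,\dots,0$. At the start of scale $i$ we hold an interval $[x,x+4\varepsilon_i]$, initially with $x=0$. We run the test with

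$$\theta_i=x+2\varepsilon_i,\qquad\text{tolerance }\varepsilon_i,\qquad r=i+1,\qquad G_i=\max\{1,G2^{-\lfloor i/2\rfloor}\}.$$

If it returns an action, we increase $x$ by $\varepsilon_i$. The next interval has length $3\varepsilon_i$, so the intervals are nested. Let $X$ be the final value of $x$, and let $W$ be the product of all weights. Since $\sqrt2\,(3/4)^2<1$, summing Lemma 3 gives the bound on rounds. It also gives $|W|\le e^{CG}$ and expected total price at most $CkP/\varepsilon$.

Say that test $i$ *errs* if it returns $\bot$ although $V\ge\theta_i+\varepsilon_i$, or returns an action with $V_a\le\theta_i-\varepsilon_i$. This has simulated probability at most $2^{-i}$. Until the first error, the interval contains $V$. So the largest distance $Z_i$ from $V$ to a point of interval $i$ satisfies, under the simulated law,

$$\mathbb EZ_i^2\le16\varepsilon_i^2+\sum_{j>i}2^{-j}\cdot16\varepsilon_j^2\le C\varepsilon_i^2.\tag{3}$$

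Let $i^*=\min\{I,2\log_2G\}$, and note that $\varepsilon_{i^*}\le G\varepsilon$. All tests at scales above $i^*$ are ordinary, so for $i\ge i^*$ the bound (3) also holds under the actual law. Let $X^*$ be the left end of interval $i^*$, and return

$$Y=X^*+W(X-X^*).$$

As $\mathbb E[W\mid X^*]=1$, the mean of $Y$ is the simulated mean of $X$, which is within $C\varepsilon$ of $V$. The second moment bound follows from $|Y-V|\le Z_{i^*}+4|W|\varepsilon_{i^*}$.

Under the actual law, nesting and (3) give $\mathbb E|V-\theta_i|\le CG\varepsilon_i$ for every $i$. The expected regret therefore exceeds the expected price by at most

$$\sum_iCG\varepsilon_i\cdot\frac{(i+1)^2kS}{\varepsilon_i^2}\le\frac{CGkS}\varepsilon.$$

Finally let $G=1$. Take $\hat a$ to be the last action returned by a test, or any action if none was returned, in which case $X=0$. If $\hat a$ was returned at scale $i$, then $X=\theta_i-\varepsilon_i$. Lemma 3 thus gives $\mathbb E(X-V_{\hat a})_+\le\sum_i2^{-i-1}\varepsilon_i\le C\varepsilon$, and (3) gives $\mathbb E|V-X|\le C\varepsilon$. □

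## 5. Regret Bound for Hierarchies

**Theorem 1.** *For every hierarchy and all sufficiently large $T$, SVE has worst-case expected regret at most $C^d\sqrt{Q_dT}$.*

*Proof.* We prove two claims by induction on $h$, for a large universal constant $\Lambda$:

1. Teams of height $h$ can be played with expected regret at most $(1+o(1))\sqrt{\Lambda^hQ_hT}$.
2. Crowds of height $h$ have a $(\Lambda^hS_h,\Lambda^hP_h)$-evaluator.

At height 0 there is nothing to play, and the sample mean is an evaluator. Assume the claims at height $h$, and write $k=k_{h+1}$. The constants $C$ below do not depend on $\Lambda$.

*Playing.* By Lemma 4, the expected regret of Algorithm 1 is asymptotically at most

$$Ck\Lambda^hP_h/\varepsilon+CT\varepsilon+\sqrt{\Lambda^hQ_hT}.$$

Cutting a procedure off at the horizon only reduces its regret. With $\varepsilon=\min\{1,\sqrt{\Lambda^hkP_h/T}\}$, equation (1) bounds this by

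$$C\sqrt{\Lambda^hQ_{h+1}T}.\tag{4}$$

*Evaluating.* In Algorithm 2, let $G$ be the largest admissible gain not exceeding $\max\{1,c_0L\}$. Here $c_0\le1$ is a universal constant, small enough that the factor $e^{CG}$ of Lemma 4 is at most $C\sqrt M$. Then $kS_h/G\le CS_{h+1}$. Together with (2), this shows that all teams finish both searches by a deadline

$$n\le C\Lambda^hS_{h+1}/\varepsilon^2.$$

Also by (2), $kP_h\le4L^2S_{h+1}$. The rough searches and the scouts therefore contribute expected regret at most

$$\frac{C\Lambda^hkP_h}{\varepsilon}\Big(\frac1{L^2}+\frac G{L^3}\Big)\le\frac{C\Lambda^hS_{h+1}}\varepsilon.$$

The waiting teams run Play$(n)$. By (4) they contribute at most $C\sqrt{\Lambda^hQ_{h+1}n}\le C\Lambda^hP_{h+1}/\varepsilon$.

The output is an average of $M$ independent terms. Term $j$ has the mean of a scout's estimate $Y_j$, so its bias is at most $C\varepsilon$. Its variance is at most $CL^3(L^4+\sqrt M)\varepsilon^2\le CM\varepsilon^2$. The average thus has mean squared error at most $C\varepsilon^2$.

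Rescaling $\varepsilon$ by a constant and taking $\Lambda$ large proves both claims at height $h+1$. □

## 6. A Matching Lower Bound

**Theorem 2.** *For every hierarchy and all sufficiently large $T$, $R_T^*\ge c^d\sqrt{Q_dT}$.*

The proof divides each crowd in two. One half hides which of the leader's actions is best, and the other half makes every action expensive to try. All rewards are Bernoulli with means in $[1/4,3/4]$.

### 6.1. Matching Moments

**Lemma 5.** *Let $k\ge2$ and $D_0=\max\{1,\lfloor\sqrt k/4\rfloor\}$.*

*(a) Suppose that $D\ge1$ and $16D^2/k\le b\le1$, or that $(D,b)=(D_0,1)$. There are probability measures $\nu_0,\nu_1$ on $[0,b]$ with the same first $D$ moments and*

$$\int\big(1-(1-p)^k\big)\,d(\nu_1-\nu_0)(p)\ge1/4.$$

*(b) For $D\ge D_0$, there are two probability measures on $[-1,1]^k$ that agree on polynomials of total degree at most $D$, and whose expectations of $\max_ax_a$ differ by at least $c\sqrt k/D$.*

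*Proof.* (a) Suppose $16D^2/k\le b$. A polynomial within $1/4$ of $(1-p)^k$ on $[0,b]$ drops by at least $0.45$ between $0$ and $3/k$. If its degree were at most $D$, Markov's inequality would bound its slope by $(2D^2/b)(3/4)<0.1k$, a contradiction. Duality gives the measures.

The only remaining case is $k<16$ with $(D,b)=(1,1)$. There, take $\nu_0$ uniform on $\{0,1\}$ and $\nu_1$ the point mass at $1/2$.

(b) Take $\nu_0,\nu_1$ from (a) with $(D_0,1)$. Draw $p\sim\nu_z$, and then $k$ independent Bernoulli$(p)$ coordinates. Let $\sigma$ be the law for $z=1$ minus the law for $z=0$. It annihilates polynomials of degree at most $D_0$, and $\int\max_ax_a\,d\sigma\ge1/4$.

Let $\phi$ have degree at most $D$ and approximate the maximum within $\eta$ on $[-1,1]^k$. By duality it suffices to prove $\eta\ge cD_0/D$, so assume $\eta\le D_0/(32D)$. Write $\int\phi(tx)\,d\sigma(x)=tq(t)$. The polynomial $q$ has no terms of degree below $D_0$, and

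$$|tq(t)|\le|t|+2\eta\quad(|t|\le1),\qquad tq(t)\ge t/4-2\eta\quad(0\le t\le1).$$

Thus $|q(t)|\le1+16D\eta$ for $1/(8D)\le|t|\le1$. For smaller $|t|$, Bernstein's inequality adds at most $\|q\|/4$ to this bound. Hence $\|q\|\le2D_0$. At $t_0=D_0/(32eD)$, the coefficient bound gives

$$|q(t_0)|\le2D_0\sum_{j\ge D_0}\frac{(Dt_0)^j}{j!}\le2D_0\sum_{j\ge D_0}32^{-j}\le\frac18.$$

Therefore $2\eta\ge t_0/8$. □

### 6.2. Crowds That Cannot Be Told Apart

The *$n$-distance* between two priors is the largest total variation distance between the histories they produce, over all policies using at most $n$ rounds.

**Lemma 6.** *Let $\kappa>0$ be a sufficiently small universal constant, and let $M$ exceed a universal constant. For $h\ge1$ and all large $n$, put $\Gamma=\sqrt{\kappa^hS_h/n}$. There are priors $\pi_0,\pi_1$ on crowds of height $h$, and a number $v$, such that*

- *under $\pi_z$, the value is always within $\Gamma/100$ of $v+z\Gamma$;*
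- *the $n$-distance between $\pi_0$ and $\pi_1$ is at most $M^{-2}$;*
- *all means in the last $\lfloor M/2\rfloor$ teams equal $1/2$.*

*Proof.* We use induction on $h$. It suffices to construct two priors on *teams* of height $h$ with the following properties, where $c,C$ do not depend on $\kappa$:

1. Their expected values differ by some $\Gamma'\ge c\sqrt{\kappa^{h-1}S_h/n}$.
2. All their values lie in an interval of length $CL\Gamma'$.
3. Their $n$-distance is at most $CL^4M^{-4}$.

Indeed, draw the first $\lceil M/2\rceil$ teams independently from one of these priors. Replacing the teams one at a time bounds the $n$-distance of the two crowds by $CL^4M^{-3}$. Condition each crowd's value to lie within a hundredth of the gap from its expectation. By Hoeffding's inequality this discards probability at most $2e^{-cM/L^2}$, so the distance is at most $M^{-2}$ for large $M$.

The gap is at least $\Gamma'/2\ge\Gamma$. Shrink all means linearly towards $1/2$ until it equals $\Gamma$. Shrinking can be simulated by replacing rewards with fair coins at random, so it cannot increase the distance.

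Write $k=k_h$ and $D=\lceil8L\rceil$. Call $k$ *large* if $k\ge48D^2$ and *small* otherwise. For large $k$ let $b=16D^2/k$, so that $eb\le1$. Fix a policy and an event $\mathcal E$ determined by its first $n$ rounds.

**Case 1: $h=1$ and $k$ is small.** Draw $x$ from the measures of Lemma 5(b) with degree $2D\ge D_0$. Give arm $a$ the mean $1/2+\beta x_a$, where $\beta^2=D/(15n)$. Properties 1 and 2 follow.

Let $f(y)$ be the probability of $\mathcal E$ under the means $1/2+y_a$. This is a polynomial in $y$. For complex $z$ we have $|1/2+z|+|1/2-z|\le e^{2|z|^2}$, so summing over histories gives $|f(zx)|\le e^{2n|z|^2}$. This is at most $e^D$ on the circle $|z|=e\beta$. By Cauchy's estimate, the terms of degree above $2D$ contribute at most $e^{-D}$ to $f(\beta x)$. The other terms have equal expectations, which gives Property 3.

**Case 2: $h=1$ and $k$ is large.** Draw $p$ from the measures of Lemma 5(a) with $(D,b)$. Each arm independently has mean $1/2+\beta$ with probability $p$, and $1/2$ otherwise, where $\beta^2=ck/(nD)$. Properties 1 and 2 again follow.

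Let $\ell_a$ be the likelihood ratio of the high mean to the low mean, given the data of arm $a$. With $\mathbb E_0$ denoting expectation under $p=0$, the probability of $\mathcal E$ is

$$f(p)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_a\big(1+p(\ell_a-1)\big)\Big]=\sum_jf_jp^j.\tag{5}$$

For complex $p$ with $|p|\le1$, put

$$F(\ell)=1+(\ell-1)\operatorname{Re}p+8|p|(\ell-1-\log\ell).$$

We have $|1+z|\le1+\operatorname{Re}z+2\min\{|z|^2,|z|\}$ for complex $z$, and $x-\log(1+x)\ge\frac14\min\{x^2,|x|\}$ for $x>-1$. These give $F(\ell)\ge|1+p(\ell-1)|$ and $F(\ell)\ge1/2$.

Under $\mathbb E_0$, each $\ell_a$ is a martingale, and a pull of $a$ raises $-\log\ell_a$ by at most $4\beta^2$ in expectation. Each round therefore multiplies the expectation of $\prod_aF(\ell_a)$ by at most $1+64|p|\beta^2$. Hence $|f(p)|\le e^{64|p|n\beta^2}$.

For small $c$ this is at most $e^{D/2}$ on the circle $|p|=eb$. Cauchy's estimate gives $\sum_{j>D}|f_j|b^j\le e^{-D/2}\le M^{-4}$, which proves Property 3.

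**Case 3: $h>1$.** Choose

$$(D',b',s)=\begin{cases}\big(D,\ b,\ \lfloor k/(200D)\rfloor\big)&\text{if $k$ is large,}\\ \big(D_0,\ 1,\ \lfloor(D_0-1)/2\rfloor\big)&\text{if $k$ is small.}\end{cases}$$

In both cases $s+1\ge c\max\{\sqrt k,k/L\}$. Take $\pi_0,\pi_1$ at height $h-1$ for $B=\lceil n/(s+1)\rceil$ rounds, and call their gap $\Gamma_B$. Draw $p$ from the measures of Lemma 5(a) with $(D',b')$. Independently for each action of the leader, draw its crowd from $\pi_1$ with probability $p$ and from $\pi_0$ otherwise.

The team's value is within $\Gamma_B/100$ of $v+\Gamma_B$ if some crowd comes from $\pi_1$, and within $\Gamma_B/100$ of $v$ otherwise. So $\Gamma'\ge\Gamma_B/5$, which gives Properties 1 and 2.

Equation (5) holds with $\ell_a$ the likelihood ratio of $\pi_1$ to $\pi_0$, given the data of action $a$. While $a$ has been played at most $B$ times, let $U_a$ be the largest conditional $\mathbb E_0$-expectation of $|\ell_a-1|$ after its $B$-th play, over all ways of continuing. Then $U_a$ is a supermartingale, it dominates $|\ell_a-1|$, and it starts at no more than $2M^{-2}$. For $t>0$, set

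$$H_a=\begin{cases}1+tU_a&\text{if $a$ has been played at most $B$ times,}\\[2pt] \dfrac{1+t(1+\ell_a)}{1+2t}&\text{otherwise.}\end{cases}$$

At the switch between the two formulas, the conditional mean is $1+t(\ell_a-1)/(1+2t)\le1+tU_a$. Only one factor changes in each round, so $\prod_aH_a$ is a supermartingale. At most $s$ actions are played more than $B$ times. Therefore

$$\sum_j|f_j|t^j\le\mathbb E_0\prod_a\big(1+t|\ell_a-1|\big)\le(1+2t)^s(1+2tM^{-2})^k.$$

For every $t\ge b'$, the $n$-distance is consequently at most

$$(b'/t)^{D'+1}(1+2t)^s(1+2tM^{-2})^k.$$

For large $k$, take $t=eb$. The bound is then at most $\exp(-D+0.44D+32eD^2M^{-2})\le M^{-4}$. For small $k$, take $t=M^2/k\ge3$. Then $1+2t\le t^2$, and the bound is at most $e^2t^{-2}\le CL^4M^{-4}$. This proves Property 3. □

### 6.3. Proof of Theorem 2

Fix a small universal $\kappa$, and then a large universal $M_0$.

If $M<M_0$, make every reward constant except along one path. That path is a $K$-armed bandit, so $R_T^*\ge cM^{1-d}\sqrt{KT}$ for $T\ge K$ (Auer et al., 2002). This suffices because $Q_d\le16L^2K$.

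For $M\ge M_0$ we prove the following by induction on $h$. The case $h=d$ gives the theorem.

> For all large $T$ there is a prior on teams of height $h$ under which every policy has regret at least $\sqrt{\kappa^hQ_hT}$ with probability at least $0.1$. The values under this prior lie in an interval of length $\sqrt{\kappa^{h-1}Q_h/T}$.

For $h=1$, give a uniformly random arm the mean $1/2+\beta$ and the others $1/2$, where $\beta=c\sqrt{k_1/T}$. By Pinsker's inequality, the best arm is played more than $T/2$ times with probability at most $1/k_1+C\beta\sqrt{T/k_1}\le0.9$. Otherwise the regret is at least $\beta T/2$. The value is constant.

Now assume the claim at height $h$, and write $k=k_{h+1}$.

*The expensive half.* For large $n$, put $R=\sqrt{\kappa^hQ_hn}$ and $\Gamma=\sqrt{\kappa^hS_h/n}$. Draw the last $M'=\lfloor M/2\rfloor$ teams of a crowd independently from the inductive prior for horizon $n$. Let $I_j$ indicate that team $j$ has regret below $R$ in $n$ rounds.

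Let $u_j$ be the largest conditional probability that $I_j=1$, given team $j$'s history, over all ways of continuing. Initially $u_j\le0.9$. Given the joint history the teams remain independent, so $\prod_j(1+tu_j)$ is a supermartingale under every policy, for each $t\ge0$. It follows that

$$\mathbb E(1+t)^{\sum_jI_j}\le(1+0.9t)^{M'}.$$

By Chernoff's bound, $\sum_jI_j<0.95M'$ except with probability $e^{-cM}$. In that case these teams contribute at least $R/60$ to the crowd's regret.

By (2), their values lie in an interval of length at most $4L\Gamma/\sqrt\kappa$. Condition their contribution to the crowd's value to be within $\Gamma/100$ of its expectation. This discards probability at most $2e^{-c\kappa M/L^2}$. For large $M_0$, the conditioned teams therefore contribute regret at least $R/60$ with probability at least $0.999$, under every policy. We call them an *expensive half*.

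*The case $Q_h\ge kP_h$.* Take $n=T$ and use one and the same expensive half for all of the leader's actions, with all other means equal to $1/2$. Since $Q_{h+1}\le2Q_h$ and $S_h\le Q_{h+1}$, the claim follows for small $\kappa$.

*The case $Q_h<kP_h$.* Take $n=\lfloor T\sqrt{S_h/Q_h}/k\rfloor\le T/2$. Then both $kR$ and $T\Gamma$ equal

$$(1+o(1))\sqrt{\kappa^hkP_hT}.\tag{6}$$

Choose $a^*$ uniformly among the leader's actions. Draw the first $\lceil M/2\rceil$ teams from $\pi_1$ for $a^*$, and independently from $\pi_0$ for every other action. Complete each crowd with an independent expensive half. Action $a^*$ is then better than all others by at least $\Gamma/2$. The team's value lies in an interval of length $\Gamma/25$, which is short enough by (6).

Call an action *tried* once it has been played $n$ times. Let $\mathcal E_a$ be the event that $a$ is among the first $\lfloor k/2\rfloor$ actions to be tried. If every action used $\pi_0$, the probabilities of these events would sum to at most $k/2$. Deciding $\mathcal E_a$ needs at most $n$ plays of $a$, so Lemma 6 gives

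$$\Pr(\mathcal E_{a^*})\le1/2+M^{-2}\le0.6.$$

Call an action *cheap* if it is tried and its expensive half contributes regret below $R/60$ in those $n$ plays. Each action is cheap with probability at most $0.001$, because the rest of the instance is independent of that half and can be regarded as randomization of the policy. By Markov's inequality, fewer than $k/6$ actions are cheap with probability at least $0.99$.

With probability at least $0.39$, then, $\mathcal E_{a^*}$ fails and fewer than $k/6$ actions are cheap. On this event there are two possibilities.

- If $a^*$ is never tried, the regret is at least $T\Gamma/4$.
- Otherwise at least $k/3$ actions are tried, and the regret is at least $kR/360$.

Since $Q_{h+1}\le2kP_h$, equation (6) completes the induction for small $\kappa$. □

### 6.4. Consequences

**Corollary 1.** *On a star with $M$ leaves of $k_1$ actions and a hub of $k_2$ actions, for all sufficiently large $T$,*

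$$R_T^*=\Theta\Big(\sqrt{k_1T}\,\Big(1+\frac{\sqrt{k_2}}{(\log M)^{1/4}}\Big)\Big),$$

*with universal constants.*

*Proof.* Equation (1) gives $Q_2=k_1(1+k_2/\sqrt L)$. □

The fourth root comes from balancing two costs. Trying every hub action for $n$ rounds costs $k_2\sqrt{k_1n}$, because the leaves still learn at the usual speed. Committing afterwards loses only $T\sqrt{k_1/(n\log M)}$. Once $\log M\ge k_2^2$, the regret is of the same order as if the hub knew its best action from the start.

**Corollary 2.** *Let every agent have $k$ actions, and let $T$ be sufficiently large.*

1. *If $L\le\sqrt k$, then $R_T^*$ is within a factor $C^d$ of $\sqrt{k^dT/L^{\,d-2+2^{1-d}}}$.*
2. *If $L\ge\sqrt k$, then $R_T^*$ is within a factor $C^d\sqrt L$ of $k^{(d+1)/4}\sqrt T$.*
3. *If $L\ge k$, then $R_T^*\le C^dk^{(d+1)/4}\sqrt T$.*

*Proof.* In the first case $S_d=(k/L)^d$, and $u_h=Q_h/S_h$ satisfies $L\sqrt{u_h}\le u_{h+1}\le5L\sqrt{u_h}$. So $u_d=\Theta(L^{2-2^{1-d}})$. In the second case $S_d=k^{(d+1)/2}/L$, and (2) applies. In the third case $S_h\le k^{(h-1)/2}$ for $h\ge1$, and induction in (1) gives $Q_h\le16k^{(h+1)/2}$. □

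Fix a large constant $k$, take $M=\lceil e^k\rceil$, and let $d$ grow. The hierarchy has $N=M^{d-1}k^d$ local joint actions in total, and its minimax regret is below $\sqrt{KT}$ by a factor $N^{\Omega(1)}$.

## 7. Conclusion

We asked whether an agent in a coordination graph can choose its action before its neighbours have learned their best responses. On hierarchies it can, and the minimax regret is $\sqrt{Q_dT}$, with $Q_d$ given by (1), up to a universal constant factor per level. The saving is at most a fourth root of a logarithm on a star. In wide and deep hierarchies, it halves the exponent of the number of actions.

These are results about what is statistically possible, and we have run no experiments. The constants are large, the full saving per level needs a branching factor exponential in $\sqrt k$, and we have not bounded how large $T$ must be. Independence of the local rewards is used to average out the weights. Determining the regret at short horizons, and the corresponding saving on arbitrary coordination graphs, remains open.

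## References

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Bargiacchi, E., Verstraeten, T., Roijers, D. M., Nowé, A., and van Hasselt, H. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. In *ICML*, 2018.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

Combes, R., Talebi, M. S., Proutiere, A., and Lelarge, M. Combinatorial bandits revisited. In *NIPS*, 2015.

Degenne, R. and Perchet, V. Combinatorial semi-bandit with known covariance. In *NIPS*, 2016.

Høyer, P., Mosca, M., and de Wolf, R. Quantum search on bounded-error inputs. In *ICALP*, 2003.

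Huang, X. and Viola, E. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 14(1), 2022.

Jamshidi, F., Shahverdikondori, M., and Kiyavash, N. Graph-dependent regret bounds in multi-armed bandits with interference. In *UAI*, 2026. arXiv:2503.07555.

Jin, T., Hsu, H.-L., Chang, W., and Xu, P. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. In *AAAI*, 2024.

Kong, W., Brunskill, E., and Valiant, G. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Maurer, U., Pietrzak, K., and Renner, R. Indistinguishability amplification. In *CRYPTO*, 2007.

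Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

Pashayan, H., Wallman, J. J., and Bartlett, S. D. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 115, 2015.

Timan, A. F. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

Verstraeten, T., Bargiacchi, E., Libin, P. J. K., Helsen, J., Roijers, D. M., and Nowé, A. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. *Scientific Reports*, 10, 2020.

Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. In *AISTATS*, 2021.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
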